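# A Cover–Hart theorem for boosted trees

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine the limiting error of boosting without early stopping in every fixed dimension $d\ge2$. The base classifiers are decision trees with at most $d+1$ leaves. The covariate has a bounded density on the unit cube, this density and the class probability $\eta$ are almost everywhere continuous, and $0<\eta<1$. We show that every vote of trees whose minimal margin is asymptotically maximal has error tending to $\mathbf E\psi(\eta(X))$, where $\psi$ is explicit and does not depend on $d$. This covers AdaBoost with an exact weak learner and vanishing shrinkage. Wherever $\eta\ne1/2$, $\psi$ exceeds the Bayes error. It is below the nearest neighbor error at low noise and above it when $\eta$ is near $1/2$. For $d\ge3$ the proof uses the recent solution of the small ball problem for the Brownian sheet.

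**1. Introduction.** Boosting is consistent if it is stopped early [2, 8] or if the sum of its weights is constrained [13]. In the discussion of [8, 13], Freund and Schapire questioned whether regularization is needed at all. Jiang's rejoinder made the issue precise. Once the sample has been fitted perfectly, the error might approach that of the nearest neighbor rule, which is $\mathbf E\,2\eta(1-\eta)$ by the theorem of Cover and Hart [6], or something worse, or something better. Jiang had solved the one-dimensional case, where the limit is the nearest neighbor rule, and asked what happens in higher dimensions.

Wyner, Olson, Bleich and Mease [22] argued from experiments that boosted trees fit noise so locally that little harm is done. Exact limits for maximal margin boosting are known for Gaussian features whose number is proportional to the sample size [12]; see [16] for $L_2$ boosting in high dimensions. Universality theorems such as [15] extend Gaussian results when the functions being fitted are nearly normally distributed. Votes of trees need not be. They are functions of bounded Hardy–Krause variation (compare [9]), and may well take only two values.

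We answer Jiang's question for trees with $d+1$ leaves, the class whose span Breiman [5] showed to be dense. The vote at a new point turns out to be asymptotically normal. The noise is fitted by boxes of volume about $1/n$, and when $d\ge2$ such boxes come in a growing number of aspect ratios, which contribute almost independently.

Section 2 states the results. Sections 3–5 reduce the problem to a Gaussian one. We use Lindeberg's method, in the spirit of [15], and Gordon's inequality, in the spirit of [12, 19]. The new points are a central limit theorem for data-dependent votes and a way of keeping the law of the vote fixed while the data are replaced. Sections 6 and 7 construct a vote with nearly the best margin. Section 8 shows that all such votes have the same limiting error.

**2. Main result.** Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1)^d\times\{\pm1\}$, and let $\eta(x)=P(Y=1|X=x)$.

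ASSUMPTION A. The dimension $d\ge2$ is fixed, $X$ has a bounded density $p$, the functions $p$ and $\eta$ are continuous almost everywhere, and $0<\eta(X)<1$ almost surely.

Let $\mathcal H$ be the class of $\pm1$-valued decision trees with axis-parallel splits and at most $d+1$ leaves. A *vote* is a finite sum $f=\sum\alpha_jh_j$ with $h_j\in\mathcal H$. Its *margin* is $\min_iY_if(X_i)/\sum|\alpha_j|$, and its error is $L(f)=P(Yf(X)\le0)$. Let $\gamma_n$ be the largest possible margin.

Let $Z$ be standard normal, with distribution function $\Phi$. For $0<\eta<1$, let $(m,s)$ be the unique minimizer over $m\in\mathbb R$, $s>0$ of

$$\frac{\eta\,\mathbf E(1-m-sZ)_+^2+(1-\eta)\,\mathbf E(1+m+sZ)_+^2}{s}.\tag{1}$$

Put

$$\psi(\eta)=\eta\,\Phi(-m/s)+(1-\eta)\,\Phi(m/s),\qquad L_\infty=\mathbf E\psi(\eta(X)).$$

THEOREM 1. *Let Assumption* A *hold.*

(i) *There are constants $a_n\asymp(\log n)^{d-1/2}/n$ such that $\gamma_n/a_n\to1$ in probability.*

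(ii) *For every $\varepsilon>0$ there is an $\varepsilon'>0$ such that, with probability tending to one, all votes $f$ with margin at least $(1-\varepsilon')\gamma_n$ satisfy $|L(f)-L_\infty|\le\varepsilon$.*

AdaBoost with shrinkage $\nu$ picks at step $t$ a tree in $\mathcal H$ whose weighted correlation $e_t$ with the labels is largest, and gives it the coefficient $\nu\operatorname{artanh}e_t$. Let $f_{\nu,T}$ be its vote after $T$ steps.

COROLLARY 2. *Under Assumption* A*, for every $\varepsilon>0$ there is a $\nu_0>0$ such that, with probability tending to one, $|L(f_{\nu,T})-L_\infty|\le\varepsilon$ for all $0<\nu\le\nu_0$ and all $T\ge(n/\nu)^2$.*

PROOF. The margin bound that we need is standard [18]. A step of size $\alpha$ multiplies the exponential loss by $\cosh\alpha-e_t\sinh\alpha$. For $\alpha\le\nu\operatorname{artanh}e_t$, the logarithmic derivative of this factor is $-\tanh(\operatorname{artanh}e_t-\alpha)\le-(1-\nu)e_t$. Since $e_t\ge\gamma_n$, the margin after $T$ steps is at least $(1-\nu)\gamma_n-\log n/(T\nu\gamma_n)$. By (i) this exceeds $(1-2\nu)\gamma_n$, and (ii) applies. □

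PROPOSITION 3. *The function $\psi$ satisfies $\psi(\eta)=\psi(1-\eta)$, and:*

(a) $\psi(\eta)>\min(\eta,1-\eta)$ *for* $\eta\ne1/2$;

(b) $\psi(\eta)=\eta+\eta^{9/4+o(1)}$ *as* $\eta\to0$;

(c) $\psi(\eta)>2\eta(1-\eta)$ *for $\eta\neq1/2$ close enough to $1/2$.*

PROOF. Let $A(x)=\mathbf E(x+Z)_+$, $a=(1-m)/s$ and $b=(1+m)/s$. Since $\mathbf E(x+Z)_+^2=xA(x)+\Phi(x)$, the first-order conditions for (1) are

$$\eta A(a)=(1-\eta)A(b),\qquad \frac{\Phi(a)}{A(a)}+\frac{\Phi(b)}{A(b)}=a+b.$$

So $m/s=(b-a)/2$ is finite and has the sign of $\eta-1/2$, which gives (a).

The function $\Phi(x)/A(x)-x$ decreases from $\infty$ to $-\infty$. Hence $a\to\infty$ and $b\to-\infty$ as $\eta\to0$. The second equation then gives $a\sim2|b|$, and the first gives $b^2/2\sim\log(1/\eta)$. Thus $\Phi(m/s)=\eta^{9/4+o(1)}$, which is (b).

As $\eta\to1/2$, both $a$ and $b$ tend to the root $t_0$ of $tA(t)=\Phi(t)$, and $m/s\sim(2\eta-1)/t_0$. Part (c) follows if $t_0>\sqrt{2/\pi}$. This holds because $0.8A(0.8)<0.74<\Phi(0.8)$. □

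So boosting forever is inconsistent, and how it compares with the nearest neighbor rule depends on the noise. At a small noise level $\eta$, that rule has excess error about $\eta$, while boosting has excess error about $\eta^{9/4}$. Numerically, the two curves cross near $\eta=0.12$.

**3. Preliminaries.** We write $\|\cdot\|$ for the norm of $L_2([0,1)^d)$, and $\|\cdot\|_{\mathcal H}$ for the norm whose unit ball is the closed convex hull of $\mathcal H$. *Entropy* means the logarithm of a covering number. The inequalities of Dudley and Sudakov, the dual Sudakov inequality, symmetrization, contraction and Gaussian concentration are used as in [11].

*Reduction to uniform covariates.* Call the original sample size $n_0$. Take $C_X\ge4\sup p$, and from now on let $n=\lceil C_Xn_0+n_0^{2/3}\rceil$ and $k=\log_2n$. Let $X_1,\dots,X_n$ be uniform. Given $X_i=x$, let $Y_i=\pm1$ with probabilities

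$$\eta_+(x)=p(x)\eta(x)/C_X,\qquad\eta_-(x)=p(x)(1-\eta(x))/C_X,$$

and let $Y_i=0$ otherwise. With probability tending to one, the first $n_0$ points with $Y_i\neq0$ form the original sample, and only $o(n)$ such points are left over. For a function $f$ put

$$r_i=|Y_i|\,(1-Y_if(X_i)),\qquad\mathcal L(f)=\sum_i\min\{1,(r_i)_+\}.$$

Maximizing the margin amounts to minimizing $\sum|\alpha_j|$ subject to $r_i\le0$ on the original sample. Define

$$\rho_x(m,s)^2=\eta_+\mathbf E(1-m-sZ)_+^2+\eta_-\mathbf E(1+m+sZ)_+^2,\qquad\Lambda_x=\inf_{m,s}\frac{\rho_x^2}{s},\qquad\Lambda=\int\Lambda_x\,dx.$$

Suppose $\eta_\pm(x)>0$. Then $\rho_x^2\ge c(1+m^2+s^2)$, and $\rho_x$ is strictly convex on $\{s>0\}$ by the equality case of Minkowski's inequality. So the infimum is attained at some $(m_x,s_x)$. Let $\omega_x=\rho_x(m_x,s_x)/s_x$. The convex function

$$2\omega_x\rho_x(m,s)-\omega_x^2s\tag{2}$$

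lies below $\rho_x^2/s$, equals $\Lambda_x$ at $(m_x,s_x)$, and is stationary there. Hence this point is the unique minimizer of both functions, and (2) grows at least linearly outside any neighborhood of it.

A *step function* is constant on the dyadic cubes of some fixed size. A *grid function* is constant on those of side $2^{-\lceil4k\rceil}$. Averaging over dyadic intervals in one coordinate turns a tree into a convex combination of trees. Such averaging therefore does not increase $\|\cdot\|_{\mathcal H}$, and every grid function $f$ is a vote with $\sum|\alpha_j|=\|f\|_{\mathcal H}$.

*Entropy.* For a signed measure $\mu$ on $[0,1)^r$, let $F_\mu(x)=\mu\{t:t\le x\}$. Let $\mathcal V_r$ be the set of $F_\mu$ with total variation $\|\mu\|\le1$. Every tree belongs to $C\mathcal V_d$.

A product Haar function has *shape* $\mathbf j$ if its support has sides $2^{-j_1},\dots,2^{-j_r}$, and its *level* is $|\mathbf j|=\sum j_i$. There are $D_v\asymp2^v(v+1)^{r-1}$ normalized Haar functions of level $v$, and their squares sum to $D_v$ at each point. Let $\Pi_v$ project onto the levels at most $v$, and put $\chi_t^v=(I-\Pi_v)\mathbf 1\{\cdot\ge t\}$.

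The expansion of $\mathbf 1\{\cdot\ge t\}$ has a bounded number of terms of each shape. Each is bounded by one and supported on a box containing $t$. So $\|\chi^v_t\|^2\le C2^{-v}(v+1)^{r-1}$, and Dudley's inequality gives, for white noise $\xi$,

$$\mathbf E\sup_t|\xi(\chi^v_t)|\le w_v:=C2^{-v/2}(v+1)^{r/2}.\tag{3}$$

The same bound holds for any linear process with the subgaussian tails of $\xi$.

LEMMA 4. *For $r\ge1$, $2\le q<\infty$ and $\varepsilon\le1$, the $L_q$ entropy of $\mathcal V_r$ at scale $\varepsilon$ is at most $C_q\varepsilon^{-1}\log^{r-1/2}(e/\varepsilon)$. For $r\ge2$ and $q=2$, this order is attained as $\varepsilon\to0$.*

PROOF. The upper bound for $q=2$ is due to [4]. In general, consider the level $v$ components of $\mathcal V_r$. By Sudakov's inequality and then its dual, they split into $e^{2M}$ cells of $L_2$ diameter $Cw_v/\sqrt M$ and $L_{2q}$ diameter $Cw_v\sqrt{D_v}/M$. By Hölder's inequality, the $L_q$ diameter of these cells is at most $C(v+1)^{r-1/2}M^{-1}(M/D_v)^{\alpha}$, where $\alpha=1/(2q-2)$.

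Fix $v_0$. For $v\ge v_0$ take $M=D_{v_0}2^{-\alpha(v-v_0)/2}$. For $v<v_0$ take $M=D_v$, and shrink the cells by the factor $(D_v/D_{v_0})^2$ using the volume bound. The entropies sum to $O(D_{v_0})$ and the diameters sum to $O((v_0+1)^{r-1/2}/D_{v_0})$.

For the lower bound we quote the estimate

$$-\log P\big(\sup|B|\le\varepsilon\big)\asymp\varepsilon^{-2}\log^{2r-1}(1/\varepsilon)$$

for the Brownian sheet $B$ on $[0,1]^r$. It is due to Talagrand [17] for $r=2$, and to Bilyk, Neumayer and Ullrich [3] for $r\ge3$; see also [21]. By the Kuelbs–Li theorem [10], the Cameron–Martin ball then has entropy of order $\varepsilon^{-1}\log^{r-1/2}(1/\varepsilon)$ in the supremum norm. Duality of entropy [1] transfers this order to $\mathcal V_r$ in $L_2$, as observed in [4]. □

In dimension $d$ define

$$\Psi(\lambda)=\mathbf E\sup_\mu\big\{\xi(F_\mu)-\tfrac12\|F_\mu\|^2-\tfrac\lambda2\|\mu\|\big\}.$$

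Then $\Psi(\lambda)\asymp\lambda^{-2}\log^{2d-1}(1/\lambda)$ as $\lambda\to0$. For the upper bound, the supremum is at most $\|\Pi_v\xi\|^2/2$, where $v$ is the first level with $\sup_t|\xi(\chi_t^v)|\le\lambda/2$. This level is controlled by (3) and Gaussian concentration. For the lower bound, the two halves of Lemma 4 give $e^{cM}$ points of $\mathcal V_d$ that are $\varepsilon$-separated and lie in one ball of radius $C\varepsilon$, where $M=\varepsilon^{-1}\log^{d-1/2}(1/\varepsilon)$. Sudakov's inequality, applied to their rescaled differences, gives $\Psi(c\varepsilon\sqrt M)\ge cM$.

Since $\Psi$ is convex and decreasing, we can define $N$ by

$$\Psi\Big(\frac{\sqrt n}{2N}\Big)=\frac n8,\qquad\text{so that}\qquad N\asymp\frac n{k^{d-1/2}}.\tag{4}$$

The smallest sum of coefficients of a vote that fits the sample will turn out to be $(\Lambda+o(1))N$.

*Truncation.* Fix a size for the cubes on which step functions are constant, and then a small $\delta>0$. Constants $C$ do not depend on $\delta$ or $n$. The symbols $O$ and $o$ refer to $n\to\infty$ with all other parameters fixed.

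Let $u$ be the largest level with $\operatorname{rank}\Pi_u\le\delta^{-4}n$. Let $E$ be spanned by the Haar functions of level at most $u$ that are supported in one of the cubes and oscillate in every coordinate. Let $\Pi$ project onto $E$. Then $\Pi_u-\Pi$ has rank $O(n/k)$.

Let $\Delta_j$ project onto the part of $E$ with $j_1=j$, which we call a *slice*. There are at most $k$ slices, each of dimension $O(n/k)$. Write

$$\Delta_jh(x)=\langle\phi_j(x),h\rangle,\qquad\Delta h(x)=(\Delta_jh(x))_j.$$

Then $\|\phi_j(x)\|^2=O(n/k)$ and $\int|\Delta h|^2=\|\Pi h\|^2$. Suppose that we reveal $x_2,\dots,x_d$ and then the binary digits of $x_1$ in turn. The functions $\Delta_jh$ are then symmetric martingale differences with predictable absolute values.

Call a function $e$ *small* if $\|e\|\le C\delta$, $\|\Pi_ue\|\le C\delta^3$, and $(I-\Pi_u)e=(I-\Pi_u)f$ for a grid function $f$ with $\|f\|_{\mathcal H}\le CN$.

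LEMMA 5. *For every step function $\omega$,*

$$\mathbf E\sup_{\|f\|_{\mathcal H}\le N}|\xi(\omega(I-\Pi_u)f)|\le C\delta^2\sqrt n,\tag{5}$$

$$\mathbf E\sup_{e\text{ small}}|\xi(\omega e)|\le C\delta\sqrt n,\qquad\mathbf E\sup_{e\text{ small}}\sum_i|e(X_i)|\le C\delta n.$$

PROOF. The first two bounds follow from (3) and (4). For the third, by symmetrization and contraction it suffices to bound $\sum\epsilon_ie(X_i)$ with random signs $\epsilon_i$. The part $\Pi_ue$ contributes at most $C\delta^3(n\operatorname{rank}\Pi_u)^{1/2}\le C\delta n$.

For the other part, let $t$ be a grid point. Let $u+v$ be the number of leading binary digits shared by $x$ and $t$, summed over the coordinates. If $v\le0$, then $\chi^u_t(x)=0$. Otherwise the sum over $j_1$ in the Haar expansion telescopes, so $|\chi_t^u(x)|\le C\min(v,k)^{d-1}\le Cvk^{d-2}$. The value $v$ has probability at most $C2^{-u-v}(u+v)^{d-1}$. With $\lambda=\delta^{-2}k^{3/2-d}$ we have $\lambda|\chi_t^u|=o(1)v$, and hence

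$$\log\mathbf E\exp\Big(\lambda\sum_i\epsilon_i\chi^u_t(X_i)\Big)\le Cn\lambda^22^{-u}k^{d-1}\le Ck.$$

There are $e^{Ck}$ grid points. This part therefore contributes at most $CNk/\lambda\le C\delta^2n$. □

*Gaussian comparison.* We use Gordon's inequality [7] with an error term.

LEMMA 6. *Let $U_{ab}$ and $U'_{ab}$ be Gaussian arrays with equal means and $e^{O(n)}$ entries. Suppose that $\operatorname{Var}(U'_{ab}-U'_{a'b'})-\operatorname{Var}(U_{ab}-U_{a'b'})$ is always at least $-o(n)$, and is at most $o(n)$ when $a=a'$. Then*

$$\mathbf E\min_a\max_bU_{ab}\ge\mathbf E\min_a\max_bU'_{ab}-o(n),\qquad\mathbf E\max_a\min_bU_{ab}\le\mathbf E\max_a\min_bU'_{ab}+o(n).$$

PROOF. Let $\varepsilon_nn$ bound the errors. Add an independent normal variable of variance $\varepsilon_nn$ to each entry of $U$, and one of variance $2\varepsilon_nn$ to each row of $U'$. The exact inequality then applies, and the expectations change by $O(n\sqrt{\varepsilon_n})$. □

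We apply it to

$$U(h,w)=\sum_iw_i\langle Z_i,a_i(h)\rangle,\qquad U'(h,w)=\sum_i\omega_i\langle Z_i,a_i(h)\rangle+\sum_iw_is_iz_i,\tag{6}$$

plus a common mean. Here the $Z_i$ are standard normal vectors, the $z_i$ are standard normal variables, and $w_i,\omega_i$ are bounded. Suppose that $\sum s_i^2=O(n)$ and that $\sum(|a_i(h)|-s_i)^2=o(n)$ uniformly in $h$. Then the difference of variances in Lemma 6 equals

$$\sum_i(\omega_i^2-w_iw_i')\,|a_i(h)-a_i(h')|^2+o(n).\tag{7}$$

**4. A Gaussian problem.** From now on $q=20d+1$. Let $\omega$ and $s$ be positive step functions, let $\kappa=\omega^2/s$, and let $\tau\ge0$. Let $\hat f=\hat f(\xi)$ maximize

$$\Theta_\xi(f)=\frac2{\sqrt n}\,\xi(\omega f)-\frac12\int\kappa f^2-\tau\|f\|_{L_{2q}}-\frac{\|f\|_{\mathcal H}}N.$$

By strong concavity, $\hat f$ is an odd, $Cn^{-1/2}$-Lipschitz function of $\xi$.

Consider the supremum with the second and fourth terms halved and $\tau=0$. It has bounded mean, and its square root is $Cn^{-1/2}$-Lipschitz. Since $\Theta_\xi(\hat f)\ge0$, it follows that $\|\hat f\|$, $\tau\|\hat f\|_{L_{2q}}$ and $\|\hat f\|_{\mathcal H}/N$ have bounded moments and are at most $C$ with probability $1-e^{-cn}$. So we may restrict attention to the set $\mathcal B=\{\|f\|\le C,\ \|f\|_{\mathcal H}\le CN\}$.

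PROPOSITION 7. (a) *Given $\varepsilon>0$, let $\tau$ be small enough. Then for each cube $Q$ the following hold to within $\varepsilon$, both with probability tending to one and, for large $n$, in the mean:*

$$\|\hat f\mathbf 1_Q\|^2\approx\int_Qs^2,\qquad\frac{\xi(\hat f\mathbf 1_Q)}{\sqrt n}\approx\int_Q\omega s,\qquad\frac{\|\hat f\|_{\mathcal H}}N\approx\int\omega^2s.$$

(b) *For every $\tau$, the functions $\mathbf E|\Delta\hat f(x)|^2$ and $n^{-1/2}\mathbf E\langle\Delta\hat f(x),\Delta\xi(x)\rangle$ are within $o(1)$ in $L_1$ of their averages over the cubes. This remains true if any set of slices is omitted.*

PROOF. *Step 1: cutting the domain.* Let $\mathcal Q$ be a partition into a bounded number of boxes. If $f=F_{\mu_R}$ on each $R\in\mathcal Q$, where $\mu_R$ is a measure on $R$, put $\|f\|_{\mathcal Q}=\frac12\sum\|\mu_R\|$. We claim that replacing $\|\cdot\|_{\mathcal H}$ by $\|\cdot\|_{\mathcal Q}$ changes $\mathbf E\max\Theta_\xi$ by $o(1)$ and changes $\hat f$ by $o(1)$ in mean square, uniformly in $\mathcal Q$.

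Let $\mathcal N$ consist of the sums of boundedly many functions $\mathbf 1_RF$, where $R\in\mathcal Q$ and $F\in CN\mathcal V_{d-1}$ depends on $d-1$ coordinates. By Lemma 4, $\mathcal N$ splits into $e^{o(n)}$ cells of $L_{2q}$ diameter $o(1)$. By Dudley's inequality, the largest oscillation of $\xi(\omega\,\cdot)$ on a cell has mean $o(\sqrt n)$.

At most one split of a tree in $\mathcal H$ lies at the end of a path that uses all $d$ coordinates. So a tree equals $0$ or $\pm2\cdot\mathbf 1\{\cdot\ge t\}$, plus functions of fewer coordinates. Conversely, $2\cdot\mathbf 1\{\cdot\ge t\}-1$ is a tree. Moreover, on a box that does not contain $t$, this indicator depends on fewer than $d$ coordinates. Hence each $f\in\mathcal B$ has a partner $f'$ with $\|f'\|_{\mathcal Q}\le\|f\|_{\mathcal H}$ and $f-f'\in\mathcal N$. The same holds with the two norms exchanged.

Partition $\mathcal B$ according to the cell of $f-f'$. By concentration, one fixed part carries the expected maximum up to $o(1)$. Let $f_\pm$ nearly maximize $\Theta_{\pm\xi}$ on this part. By concavity and symmetry, $(f_+-f_-)/2$ is within $o(1)$ of optimal in the mean. Replacing it by $(f'_+-f'_-)/2$ and changing the norm costs $o(1)$, because $f_+-f'_+$ and $f_--f'_-$ lie in the same cell. Exchanging the two norms gives the claim for the values. Strong concavity then gives it for the maximizers.

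*Step 2: the value.* Let $\tau=0$ and $\lambda_n=\sqrt n/(2N)$, and multiply the last term of $\Theta$ by a constant $\lambda>0$. With the norm $\|\cdot\|_{\mathcal Q}$, the problem splits over the boxes. By scaling, a box $R$ on which $\omega$ and $\kappa$ are constant contributes

$$\frac{4\omega^2}{\kappa n}\,\Psi\Big(\frac{\lambda\lambda_n}{\omega\sqrt{|R|}}\Big).$$

Comparing one box with $M$ equal slabs gives $\Psi(x\lambda_n)=M\Psi(x\sqrt M\lambda_n)+o(n)$ for all fixed $x>0$ and integers $M$. By monotonicity and (4), $\Psi(x\lambda_n)\sim n/(8x^2)$. Therefore

$$\max\Theta_\xi\to\int\frac{\omega^4}{2\kappa\lambda^2}$$

in the mean and in probability.

By Lemma 4, $\mathcal B$ splits into $e^{Cn/t}$ cells of $L_{2q}$ diameter $t$. The pairing argument of Step 1, with these cells, shows that a positive $\tau$ lowers the value by at most $Ct^{-1/2}+\tau t+o(1)$. So for small $\tau$ the function $\hat f$ nearly maximizes the problem with $\tau=0$. That objective is affine in $\lambda$ and in the values of $\omega$ and $\kappa$. Perturbing each of these in both directions, and differentiating the limit, gives (a).

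*Step 3: stationarity.* Let $S$ be a cyclic shift, applied within every cube. It translates the boxes of a partition of bounded size. By Step 1, $\mathbf E\|S^{-1}\hat f(S\xi)-\hat f(\xi)\|^2\to0$ uniformly in $S$. Averaging over $S$ gives an exactly equivariant map within $o(1)$ of $\hat f$. The variance of a Haar coefficient of this map, and its covariance with the same coefficient of $\xi$, depend only on the shape and the cube. This proves (b) for the diagonal terms of the Haar expansions.

The remaining terms have the form $\sum T_{bb'}\,b(x)b'(x)$, summed over Haar functions $b,b'\in E$ of different shapes. Since $\hat f$ is Lipschitz, the covariance matrices involved have operator norm $O(1/n)$, and so $\sum T_{bb'}^2=O(1/n)$. By duality it suffices to show that

$$\sum\langle\sigma,bb'\rangle^2=O(n/k)\,\|\sigma\|^2\qquad\text{for all }\sigma\in L_2.$$

Fix shapes $\mathbf j$ and $\mathbf j'$ that differ in coordinate $i$. The nonzero products $bb'$ have disjoint supports and squared norm $2^{|\mathbf j\wedge\mathbf j'|}$. As functions of $x_i$ they are Haar functions of level $l=\max(j_i,j_i')$. Given $i$ and $l$, at most $C(v+1)^{2d}k^{d-2}$ pairs of shapes have $|\mathbf j\wedge\mathbf j'|=u-v$. Bessel's inequality now bounds the sum by $C2^uk^{d-2}\|\sigma\|^2$, as required. □

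**5. Replacing trees by Gaussian variables.** A data-dependent vote need not be normal, since it may contain an arbitrary deterministic function. We show that this is essentially the only obstruction.

DEFINITION 8. A sequence of random elements $h$ of $E$ with $\|h\|=O(1)$ is *diffuse* if $\mathbf E\max_{e\in\mathcal A}|\langle h,e\rangle|\to0$ for every sequence of sets $\mathcal A$ consisting of $e^{o(n)}$ unit vectors.

Diffuseness is preserved by linear combinations and by changes of measure with bounded density. It implies that $\|\mathbf E[h|W]\|\to0$ in probability whenever $W$ takes $e^{o(n)}$ values.

LEMMA 9. *Let $h\in E$ be random with $\|h\|=O(1)$. Along a subsequence there are points $h_*\in E$ and events of probability $e^{-o(n)}$ such that $h-h_*$ is diffuse conditionally on any subevents of probability $e^{-o(n)}$.*

PROOF. Let $r$ be the infimum of the radii for which some ball contains $h$ with probability $e^{-o(n)}$ along some subsequence. A diagonal argument gives such balls with radii $r+o(1)$. Call their centers $h_*$. If the conclusion fails, then along a further subsequence there are $t>0$ and unit vectors $e$ such that $\langle h-h_*,e\rangle\ge t$ on a subevent of probability $e^{-o(n)}$. On this subevent $\|h-h_*-te\|^2\le r^2-t^2+o(1)$, which contradicts the choice of $r$. □

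Let $\bar\Delta_jh$ be $\Delta_jh$ clipped at $\pm k^{-0.49}$. These are again martingale differences.

LEMMA 10. *For any set $J$ of slices, the functions $\sum_{j\in J}\bar\Delta_jh\,\bar\Delta_jh'$ with $h,h'\in E$ are bounded by $k^{0.02}$. In $L_2$ of any probability measure, their entropy at scale $k^{-1/5}$ is at most $nk^{-2/5}$ for large $n$.*

PROOF. Keep each term with probability $k^{-1/2}$ and multiply the sum by $k^{1/2}$. The variance at every point is at most $k^{-0.46}$. So some set of at most $2k^{1/2}$ slices approximates the sum to within $O(k^{-0.23})$. The functions $\bar\Delta_jh$ form a class of pseudo-dimension $O(n/k)$, which has entropy $O(nk^{-1}\log k)$ at scale $k^{-2}$. The total entropy is $O(nk^{-1/2}\log k)$. □

In particular, the sample means of these functions, times any fixed bounded function, converge uniformly to their integrals. The same holds for their absolute differences.

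PROPOSITION 11. *If $h$ is diffuse, then $\mathbf E\int|\Delta h-\bar\Delta h|^2\to0$ and*

$$\int\Big|\mathbf Ee^{ih(x)}-\mathbf Ee^{-|\Delta h(x)|^2/2}\Big|\,dx\to0.$$

PROOF. The norm $(\sum_j\int|\Delta_jh|^4)^{1/4}$ has Gaussian mean $O(\sqrt n\,k^{-1/4})$ on $E$. By the dual Sudakov inequality, a ball of bounded radius splits into $e^{o(n)}$ cells of diameter $k^{-1/4}\log k$ in this norm. The conditional mean of $h$ given its cell tends to zero. After it is subtracted, the squared clipping error has integral at most $k^{0.98}k^{-1}\log^4k$. This proves the first claim.

For the second we use the product of McLeish [14]. Let $V_j=\sum_{l\le j}(\bar\Delta_lh)^2$ and $V=|\bar\Delta h|^2$. Fix $M$ and put

$$T_j=\prod_{l\le j}\big(1+i\,\bar\Delta_lh\,\mathbf 1\{V_l\le M\}\big).$$

This is a martingale in $x$, bounded by $e^{M/2}$. Call its final value $T$. By Lemma 10, some variable $W$ with $e^{o(n)}$ values determines $V$ to within $o(1)$ in $L_1$. Let $h'$ be a conditionally independent copy of $h$ given $W$. Then

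$$\int T\overline{T'}-1=\sum_j\int c_j\,\bar\Delta_jh\,\bar\Delta_jh',\qquad c_j=T_{j-1}\overline{T'_{j-1}}\,\mathbf 1\{V_j,V'_j\le M\}.\tag{8}$$

Divide the slices into at most $k^{0.1}$ intervals $J$ of length $O(k^{0.9})$. Let $j^\circ$ be the first index of the interval containing $j$. The martingales are bounded and the indicator changes only once, so $\sum_j\|c_j-c_{j^\circ}\|^2=O(k^{0.9})$. Replacing $c_j$ by $c_{j^\circ}$ therefore changes (8) by $O(k^{-0.98}k^{0.95})$. Thus (8) is at most

$$e^M\sum_J\int\Big|\sum_{j\in J}\bar\Delta_jh\,\bar\Delta_jh'\Big|+o(1)$$

in absolute value. Approximate the inner sums by the nets of Lemma 10, and let $\sigma_J$ be the signs of the approximations. The family $(\sigma_J)$ has $e^{o(n)}$ possible values. By the first claim, up to an error of mean $o(1)$ the sum over $J$ equals

$$\Big\langle h,\ \sum_J\sum_{j\in J}\Delta_j(\sigma_J\bar\Delta_jh')\Big\rangle.$$

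The second vector has norm at most $\|h'\|$. Generate one copy $h'$ for each value of $W$, independently of $h$, and condition on all these copies. The second vector then ranges over a fixed set of size $e^{o(n)}$. Since $h$ is diffuse, (8) has mean $o(1)$. This says that $\mathbf E\int|\mathbf E[T|W]-1|^2\to0$.

On $\{V\le M\}$ we have $\exp(i\sum_j\bar\Delta_jh)=Te^{-V/2}+o(1)$. The complement has measure $O(1/M)$, and both sides are bounded by one there. Take conditional expectations given $W$, and let $M\to\infty$. □

Let $g$ be any deterministic function. Consider three *models* for the value of $g+h$ at the $i$th observation:

$$g(X_i)+h(X_i),\qquad g(X_i)+\langle Z_i,\Delta h(X_i)\rangle,\qquad g(X_i)+\langle Z_i,\bar\Delta h(X_i)\rangle.$$

We call them the true, linear and clipped models. In each, $\mathcal L(h)$ denotes the loss computed from these values.

PROPOSITION 12. *Let $\pi$ be a diffuse law on $e^{O(n)}$ points. Suppose that in one model there are a data-dependent $h$ and an event $A$, with $P(A)\ge e^{-C\delta^2n}$, such that $\mathcal L(h)\le C\delta n$ on $A$ and $h$ has law $\pi$ given $A$. Then in all three models*

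$$\mathbf E\min_{h\in\operatorname{supp}\pi}\mathcal L(h)\le C'\delta n+o(n).$$

PROOF. Fix $\beta$ with $\log|\operatorname{supp}\pi|\le\beta\delta n$. For a function $H$ on the support, put

$$F_H=-\frac1\beta\log\int e^{-\beta(H+\mathcal L)}\,d\pi-\int H\,d\pi,\qquad\mathcal E=\max_H\mathbf EF_H.$$

Changing one observation changes $F_H$ by at most one. By the bounded differences inequality, $\mathbf EF_H\le\mathbf E[F_H|A]+C'\delta n$ in the given model. Keeping only the data-dependent $h$ in the first integral shows that $\mathbf E[F_H|A]\le(C+1)\delta n$. On the other hand, taking $H=0$ gives $\mathcal E\ge\mathbf E\min\mathcal L$ in every model. It remains to show that changing the model of one observation changes $\mathcal E$ by $o(1)$.

The maximum over $H$ is attained, because $\mathbf EF_H$ is unchanged by adding constants to $H$ and tends to $-\infty$ with the oscillation of $H$. At a maximizer, the first-order condition says that the Gibbs measure proportional to $e^{-\beta(H+\mathcal L)}\pi$ has expectation exactly $\pi$. Remove the $i$th observation from $\mathcal L$. The resulting Gibbs measure $\pi'$ is independent of that observation, and $\mathbf E\pi'\le e^\beta\pi$.

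The observation contributes $-\beta^{-1}\mathbf E\log\int e^{-\beta\ell_i}d\pi'$, where $\ell_i\in[0,1]$ is its loss. Approximate the logarithm by a polynomial on $[e^{-\beta},1]$. We must then compare the expectations of $\prod_ae^{-\beta\ell_i(h_a)}$ for a fixed number of draws $h_a$ from $\pi'$.

Every linear combination of the $h_a$ is diffuse. By Proposition 11 and Lévy's continuity theorem, the joint laws of their values given $X_i=x$ in the three models approach each other in the bounded Lipschitz metric, in measure with respect to $x$. The product is a bounded Lipschitz function of these values, whatever $g(x)$ is. So $\mathbf EF_H$ changes by $o(1)$. This is uniform in $i$, because the argument applies to any sequence of indices. Applying it to the maximizers before and after the change completes the proof. □

**6. Fitting most of the labels.** In this section and the next, $\eta_\pm$ are step functions with $0<\eta_++\eta_-\le1$.

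PROPOSITION 13. *Let $g$ and $s>0$ be step functions, and let $V>\int\rho_x(g,s)^2/s$. There are $\theta_0\in(0,1/2)$ and $C_0$ with the following property. For every $\varepsilon>0$ and all large $n$, there is a random grid function $f$ with*

$$\|f\|_{\mathcal H}\le VN,\qquad\|f\|_{L_{2q}}\le C_0,\qquad\Big|\int f\Big|\le\varepsilon,\qquad\mathbf E\sum_i|f(X_i)|^q=O(n),$$

*such that the residuals of $g+f$ satisfy $\mathbf E\sum(r_i)_+^q\le\varepsilon n$. The choice of $f$ depends on the $X_i$ only through their grid cells. Neither this choice nor the function $f$ involves more than the first $(1-\theta_0)k$ digits of the first coordinate.*

PROOF. *Step 1: a Gaussian candidate.* Take $\omega$ slightly larger than $\rho_x(g,s)/s$, so that $\int\omega^2s<V$, and take $\tau>0$ small. Let $f_1$ be the average of $\hat f$ over the grid cells and over the digits of $x_1$ after the first $\lfloor(1-\theta_0)k\rfloor$. Then $h_1=\Pi f_1$ is $\Pi\hat f$ with the last slices omitted.

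Linear functionals of $\hat f$ are subgaussian with constant $Cn^{-1/2}$. So a projection of $\hat f$ of rank $D$ has mean square at most $CD/n$. The proof of (5) also gives

$$\mathbf E\|(I-\Pi_u)\hat f\|^2=\mathbf E\langle\hat f,(I-\Pi_u)\hat f\rangle\le C\delta^2.$$

By concentration, $f_1-\Pi f_1$ is small with probability tending to one.

Apply the same bounds and (5) with an auxiliary $\delta'$ in place of $\delta$. Below the corresponding level, the averaging removes a space of dimension at most $C\theta_0\delta'^{-4}n$. If $\delta'$ and then $\theta_0$ are small, the averaging therefore changes the first two quantities of Proposition 7(a) arbitrarily little.

Next, $|\Delta h_1(x)|$ and $\Delta_jh_1(x)$ are $O(k^{-1/2})$-Lipschitz in $\xi$, because the $\phi_j(x)$ are orthogonal. With Proposition 7, this gives bounded step functions $s_n$ and $c_n$ such that, for small $\delta$,

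$$\mathbf E\int\big[(|\Delta h_1|-s_n)^2+|\Delta h_1-\bar\Delta h_1|^2\big]\to0,\tag{9}$$

$$\int\big|n^{-1/2}\mathbf E\langle\Delta h_1,\Delta\xi\rangle-c_n\big|\to0,\qquad c_n(x)\ge\rho_x(g,s_n).\tag{10}$$

Let $\mathcal K$ be the set of grid functions $f$ that use only the permitted digits, satisfy $\|f\|_{\mathcal H}\le VN$ and $\|f\|_{L_{2q}}\le C_0$, and have $f-\Pi f$ small. This set is convex and symmetric. It contains $f_1$ with probability tending to one.

*Step 2: the linear model.* Condition on the $X_i$. Write $s_i=s_n(X_i)$ and $\rho_i=\rho_{X_i}(g,s_n)$, and let $r_i(h)$ be the residuals in the linear model. We claim that, for all configurations outside a set of probability $o(1)$,

$$\mathbf E\min_{h\in\Pi\mathcal K}\sum_i(r_i(h))_+=\mathbf E\max_{w\in[0,1]^n}\min_{h\in\Pi\mathcal K}\sum_iw_ir_i(h)\le\delta n.\tag{11}$$

The equality is the minimax theorem. The matrix Chernoff inequality [20], applied in each slice, allows us to assume that

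$$\sum_i|\Delta h(X_i)|^2=O(n)\|h\|^2\qquad\text{for all }h\in E.\tag{12}$$

By contraction, $\sup_{\|h\|\le1}\sum|\langle Z_i,\Delta h(X_i)\rangle|$ then has mean $O(n)$. We may thus restrict $w$ to a fine finite lattice at an arbitrarily small cost. Restrict $h$ to the elements of $\Pi\mathcal K$ for which the sample mean of the integrand in (9) is $o(1)$, and then to a fine net of these elements. Both index sets have size $e^{O(n)}$.

The vectors $w$ fall into $e^{o(n)}$ groups within which $\sum w_i^2|\Delta(h-h')(X_i)|^2$ varies by $o(n)$, uniformly in $h$ and $h'$. To see this, keep index $i$ with probability $k^{-0.1}w_i^2$ and give it weight $k^{0.1}$. By Lemma 10 and Hoeffding's inequality, some set of at most $2nk^{-0.1}$ indices reproduces all these sums up to $o(n)$. Group the vectors according to this set.

For a given group, choose $\omega_i\ge0$ to maximize $\sum\rho_i\omega_i$, subject to $(\omega_i^2)$ lying in the convex hull of the vectors $(w_i^2)$. Then (7) is at least $-o(n)$, and it is $o(n)$ when $w=w'$. Given the labels, we may take $w_i=0$ where $Y_i=0$. Lemma 6 bounds the expected contribution of the group by

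$$\mathbf E\max_w\sum_iw_iv_i-\mathbf E\max_h\langle\zeta,h\rangle+o(n),\tag{13}$$

where

$$v_i=|Y_i|\big(1-Y_i(g(X_i)+s_iz_i)\big)_+,\qquad\zeta=\sum_{i,j}\omega_iZ_{ij}\phi_j(X_i).$$

Optimality of $(\omega_i)$ gives $\sum\rho_iw_i^2/\omega_i\le\sum\rho_i\omega_i$, with $w_i=0$ whenever $\omega_i=0$. Also $2w_iv_i\le\rho_iw_i^2/\omega_i+\omega_iv_i^2/\rho_i$ and $\mathbf Ev_i^2=\rho_i^2$. So the first term of (13) is at most $\sum\rho_i\omega_i$.

For the second term, let $\xi'=n^{-1/2}\sum_{i,j}Z_{ij}\phi_j(X_i)$, and call its covariance $\Sigma$. The mean of $\|\Sigma-I\|_{\rm HS}^2$ over the $X_i$ is $O(n/k)$. We can therefore construct a white noise $\xi$, jointly Gaussian with the $Z_i$, such that $\xi'=\Sigma^{1/2}\Pi\xi$ and $\mathbf E\|\xi'-\Pi\xi\|^2=o(n)$. The cross-covariance of $h_1(\xi)$ and $\xi$ has operator norm $O(n^{-1/2})$, and $\mathbf E\|\zeta\|^2=O(n^2)$. Regressing $\zeta$ on $\xi$ and using (10), we obtain

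$$\mathbf E\langle\zeta,h_1(\xi)\rangle=n^{-1/2}\sum_i\omega_i\mathbf E\langle\Delta h_1(X_i),\Delta\xi(X_i)\rangle+o(n)\ge\sum_i\rho_i\omega_i-o(n).$$

With probability tending to one, $h_1$ is close to an element of the net. Hence (13) is at most an arbitrarily small multiple of $n$. Finally, the contribution of a group is $O(\sqrt n)$-Lipschitz in the $Z_i$, and the bound on its mean given the labels is a sum of bounded independent terms. Taking the maximum over the groups thus adds $o(n)$. This proves (11).

*Step 3: the true model.* Let $h^*$ minimize $n^{-1}\sum(r_i(h))_++\delta\|h\|^2$ over $\Pi\mathcal K$. For a unit vector $e$ and $t>0$, the minima over $\{\langle h,e\rangle\ge t\}$ and over $\{\langle h,e\rangle\le-t\}$ have the same law given the sample. By (12), both are $O(n^{-1/2})$-Lipschitz in the $Z_i$. If $\langle h^*,e\rangle\ge t$, they differ by at least $4\delta t^2$. So, under (12), this event has exponentially small probability.

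Round $h^*$ to a fixed $\delta^3$-net of size $e^{O(n)}$, obtaining $h^\circ$. Condition on the event that (12) holds, that the loss of $h^*$ is at most $C\delta n$, and that the supremum displayed after (12) is $O(n)$. By contraction that supremum has mean at most $C\delta^{-2}n$, so we may require this bound and still keep probability at least $1/2$. Apply Lemma 9 to $h^\circ$.

The exponential bound, with $e=h_*/\|h_*\|$, shows that the center satisfies $\|h_*\|\le\delta^3+o(1)$. So the diffuse element $h^\circ-h_*$ has loss at most $C\delta n$ in the linear model. By Proposition 12, some element of its support has expected loss at most $C\delta n$ in the true model.

For each point of the net, choose an $f\in\mathcal K$ with $\Pi f$ within $\delta^3$ of it, if there is one. Call the resulting set $\mathcal K'$. By Lemma 5, $\mathbf E\min_{f\in\mathcal K'}\mathcal L(g+f)\le C\delta n$. The argument applies to every subsequence, so this holds for all large $n$.

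Finally, draw $f$ from $\mathcal K'$ with probabilities proportional to $e^{-\beta\mathcal L(g+f)}$, where $\beta$ is fixed and $\log|\mathcal K'|\le\beta\delta n$. Then $\mathbf E\mathcal L(g+f)\le C\delta n$. Observation $i$ enters through a factor in $[e^{-\beta},1]$ that decreases with $r_i$. Removing this factor can only increase $\mathbf E(r_i)_+^{2q}$, and it makes $f$ independent of $X_i$. Hence $\mathbf E(r_i)_+^{2q}\le C$, and similarly $\mathbf E|f(X_i)|^q\le Ce^\beta$. Also $|\int f|=|\int(f-\Pi f)|\le C\delta$. Hölder's inequality completes the proof when $\delta$ is small. □

**7. Fitting all of the labels.** Correcting the remaining residuals one point at a time would cost of order $\varepsilon n$, which is much more than $N$. We use the unused digits of $x_1$ instead.

Apply Proposition 13 with $\eta_+=1$, $g=0$ and $s=1$, and subtract $\int f$. Also apply a uniform cyclic shift of the grid to the points beforehand, and undo it afterwards. For a large number $m$ of independent uniform points $x_1,\dots,x_m$, this gives a random function $f$ such that

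$$\|f\|_{\mathcal H}\le\frac{Cm}{\log^{d-1/2}m},\qquad\mathbf E\sum(1-f(x_i))_+\le2^{-q-2}m,\qquad\mathbf E\sum|f(x_i)|^q\le Cm.\tag{14}$$

Moreover, $\mathbf Ef(x)=0$ and $\mathbf E|f(x)|^q\le C$ at every fixed $x$. The construction works on any dyadic grid of side at most $m^{-4}/2$. Transplanting $f$ to a box, and extending it by zero, changes its norm by a bounded factor.

Let $\mathcal P_j$ be generated by the labels, the last $d-1$ coordinates of the $X_i$, the first $j$ digits of their first coordinates, and the randomization used so far. Given $\mathcal P_j$, the later digits are independent and uniform. With probability tending to one, every dyadic box of volume at least $k^2/n$ contains at most twice its expected number of points. We use this only for boxes whose first side is $2^{-j}$, for which it is a $\mathcal P_j$-measurable condition, and we assume it below.

LEMMA 14. *Let $k^{-9/10}\le\theta\le1-j/k$. Let $S$ be a $\mathcal P_j$-measurable set of indices with $|S|\ge nk^{-C}$. There is a vote $f$, determined together with its values on the sample by $\mathcal P_{j+\lfloor2\theta k\rfloor}$, such that given $\mathcal P_j$,*

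$$\mathbf E\|f\|_{\mathcal H}\le C|S|\Big(\frac{\log(2n/|S|)}{\theta k}\Big)^{d-1/2},\qquad\mathbf E\sum_i|f(X_i)|^q\le Cn,$$

$$\mathbf E\sum_{i\in S}(1-f(X_i))_+\le2^{-q}|S|,\qquad\mathbf Ef(X_i)=0\quad\text{for }i\notin S.$$

PROOF. Let $B=\lceil C_1\log(2n/|S|)\rceil$, $\ell=\lfloor\theta k/(2dB)\rfloor$ and $j'=\lfloor(k-\theta k-j)/(d-1)\rfloor$. For $0\le b\le B$, let $\mathcal Q_b$ be the dyadic partition with first side $2^{-j}$ and other sides $2^{-j'-b\ell}$. All these boxes have volume between $n^{\theta/2-1}$ and $Cn^{\theta-1}$.

The distribution of the points of $S$ over $\mathcal Q_B$ has relative entropy at most $\log(2n/|S|)$ with respect to the uniform one. By the chain rule and Pinsker's inequality, some $b<B$ satisfies

$$\sum_{Q\in\mathcal Q_b}\ \sum_{Q'\in\mathcal Q_{b+1},\,Q'\subset Q}\big||S\cap Q'|-\lambda_Q\big|\le|S|\sqrt{2/C_1},\qquad\lambda_Q=2^{-(d-1)\ell}|S\cap Q|.$$

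Put $f=0$ on the boxes $Q$ with $\lambda_Q<k$. They contain $o(|S|)$ points of $S$.

In each remaining $Q'$, create an independent Poisson$(\lambda_Q)$ number of auxiliary points. Pair as many of them as possible with points of $S\cap Q'$. A paired auxiliary point takes the later first-coordinate digits of its partner, and an unpaired one gets independent digits. If $C_1$ is large, the expected fraction of $S$ left unpaired is as small as we wish.

Cut $Q$ along $x_1$ into equal dyadic slabs, each with a mean number of auxiliary points between $2^{\ell/5}$ and $2^{\ell/5+1}$. Rescale a slab to the unit cube. Given their number, its auxiliary points are independent and uniform at resolution $2^{-\ell}$. Apply (14) to them, or use zero if their number is not within a factor two of its mean. Let $f$ be the sum over the slabs. This uses at most $2\theta k$ new digits, and $\mathbf E\|f\|_{\mathcal H}\le C|S|/\ell^{d-1/2}$.

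The later digits of a point that is outside $S$, or unpaired, are not used in constructing $f$. The bounds at a fixed $x$ therefore apply to it. By Hölder's inequality, the unpaired points contribute at most $2^{-q-1}|S|$ to the third bound when $C_1$ is large. The paired points are covered by (14). □

PROPOSITION 15. *With $g$, $s$ and $V$ as in Proposition* 13*, with probability tending to one some vote has $\sum|\alpha_j|\le VN$ and $r_i\le0$ for all $i$.*

PROOF. Start from the vote $g+f$ of Proposition 13, for a slightly smaller $V$. At each stage let $R^q=n^{-1}\sum(r_i)_+^q$. A residual $r_i>0$ can be removed at cost $r_i$, without affecting the others, by using a thin slab in the second coordinate. If $R<k^{-d}$, we remove all of them at cost $o(N)$ and stop. While $k^{-d}\le R\le1$, we take one of two kinds of step.

Suppose first that the residuals above $k^{1/20}R$ carry at least half of $R^q$. Remove them by slabs. This costs at most $nRk^{-(q-1)/20}\le NR$. Put $\Gamma=1/2$.

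Otherwise there are a label $y$ and a power of two $t\in[1/2,k^{1/20}]$ such that

$$S=\{i:Y_i=y,\ tR<r_i\le2tR\}\quad\text{satisfies}\quad ct^{-q-1}\le|S|/n\le t^{-q}.$$

Add $y\alpha Rf$ to the vote, with $f$ from Lemma 14 and $\alpha\le1$. We have

$$(r-x)_+^q\le r_+^q-qr_+^{q-1}x+C(r_+^{q-2}x^2+|x|^q).$$

With Lemma 14 and Hölder's inequality, this shows that the conditional mean of $R^q$ is multiplied by at most $1-c\alpha t^{-2}+C\alpha^2$. Taking $\alpha$ to be a small multiple of $t^{-2}$ makes this at most $1-\Gamma$, where $\Gamma=c't^{-4}$.

In both cases put $\theta=\Gamma R^{1/(2d)}$, and in the second case use this $\theta$ in Lemma 14. It satisfies $\theta\ge k^{-9/10}$. The expected cost of a step of the second kind is at most

$$CNR\,t^{-q}\big(\log(4t)/\theta\big)^{d-1/2}\le CN\theta,$$

and the same bound holds for the first kind.

By Jensen's inequality, each step lowers the conditional mean of $R^{1/(2d)}$ by at least $\theta/(2dq)$. Hence $\mathbf E\sum\theta\le C\varepsilon^{1/(2dq)}$. The maximal inequality for supermartingales also shows that $R$ is unlikely ever to be large. Recall that $\theta_0$ does not depend on $\varepsilon$. For small $\varepsilon$, with probability close to one, $R$ stays below one, the $\theta_0k$ spare digits suffice, and the total cost is a small multiple of $N$. The procedure terminates because each $\theta$ is at least $k^{-9/10}$. □

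We return to the functions $\eta_\pm$ of Section 3. They are almost everywhere continuous, and $\Lambda_x$ is a bounded, upper semicontinuous function of $(\eta_+,\eta_-)$. So they can be dominated by positive step functions that raise $\Lambda$ arbitrarily little. The labels can be coupled so that this only adds constraints. Proposition 15 then gives, for every $\varepsilon>0$,

$$P\big(1/\gamma_{n_0}\le(\Lambda+\varepsilon)N\big)\to1.\tag{15}$$

**8. Proof of Theorem 1.** A vote with a nearly maximal margin may be very large on a small set. The next lemma allows us to discount such a set.

LEMMA 16. *Let $\mathcal C\subset E$ be compact, convex and symmetric. For positive definite operators $\Gamma$ and $\Gamma'$, let*

$$\mathcal Z(\Gamma,\Gamma')=\mathbf E\max_{h\in\mathcal C}\big\{2n^{-1/2}\langle\zeta,h\rangle-\tfrac12\langle h,\Gamma'h\rangle\big\},\qquad\zeta\sim N(0,\Gamma).$$

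*If $\Gamma\le M\Gamma'$ and $\Gamma''\ge0$, then $\mathcal Z(\Gamma,\Gamma')\le\mathcal Z(\Gamma+M\Gamma'',\Gamma'+\Gamma'')$.*

PROOF. The condition $\Gamma\le M\Gamma'$ holds along the segment between the two pairs. The maximizer $\hat h$ is an odd function of $2n^{-1/2}\zeta$, and its Jacobian $H$ satisfies $0\le H\le\Gamma'^{-1}$. By the Poincaré inequality,

$$\operatorname{Cov}\hat h\le(4/n)\,\mathbf EH\Gamma H\le(4M/n)\,\mathbf EH.$$

The derivative of $\mathcal Z$ along the segment is $\frac12\operatorname{tr}\Gamma''\big((4M/n)\mathbf EH-\operatorname{Cov}\hat h\big)\ge0$. □

Fix $\varepsilon>0$. Call $(m,s)$ *close at $x$* if $s\ge s_x/2$ and $|\Phi(m/s)-\Phi(m_x/s_x)|\le\varepsilon$. For $M,K\ge1$, let $\bar s$ be $s$ clipped to $[1/M,M]$, and put

$$W=\min(1,M/s)\,|Y|\,\big(1-Y(m+sZ)\big)_+,$$

$$J_x(\omega;m,s)=2\omega\Big(\mathbf E\big[(W\wedge K)^2\,\big|\,X=x\big]^{1/2}-1/K\Big)-\omega^2\bar s.$$

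Without the truncation at $K$, the quantity $J_x(\omega_x;m,s)$ is $\min(1,M/s)$ times (2), up to $O(1/M+1/K)$. As $K\to\infty$, the truncation is negligible where $|m|\min(1,M/s)$ is bounded, and elsewhere the first term of $J_x$ is large. Since (2) grows linearly, for almost every $x$ with $p(x)>0$ there is a $c(x)\in(0,1]$ such that

$$\liminf_{M\to\infty}\,\liminf_{K\to\infty}\,\inf_{m,\,s\ge0}\big\{J_x(\omega_x;m,s)-c(x)\mathbf 1\{\text{not close}\}\big\}\ge\Lambda_x.$$

Put $c(x)=\omega_x=0$ where $p(x)=0$. Given $\varepsilon_1>0$, choose $M$ and then $K$ large. Replace $\omega_x$ by zero on the small set where it is large or where this bound has not yet nearly been reached. Approximate the result by a positive step function $\omega$. Then for all measurable $g$ and $s\ge0$,

$$\int J_x(\omega;g,s)\,dx\ge\Lambda-\varepsilon_1+\int c(x)\,\mathbf 1\{(g,s)\text{ is not close at }x\}\,dx.\tag{16}$$

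We now fix $M$, $K$ and $\omega$. The symbol $o_\delta(1)$ denotes a quantity whose absolute value has an upper limit in $n$ that tends to zero with $\delta$.

PROPOSITION 17. *Let $\mathcal F_n$ be sets of grid functions with $\|f\|_{\mathcal H}\le VN$. Suppose that, along a subsequence, with probability bounded away from zero some $f\in\mathcal F_n$ has $\mathcal L(f)=o(n)$. Then for each $\delta$, along a further subsequence, there are functions $g,s$ and a random element $f=g+h+e$ of $\mathcal F_n$ such that:*

(a) $\|e\|\le C\delta$;

(b) *the bounded Lipschitz distance between the law of $h(x)$ and $N(0,s(x)^2)$ tends to zero in measure;*

(c) $\int J_x(\omega;g,s)\,dx\le V+o_\delta(1)$.

PROOF. *Step 1: conditioning.* Start from the event that such an $f$ exists and that $\sum|e(X_i)|\le C\delta n$ for all small $e$. By Lemma 5, its probability is bounded away from zero. Partition $\mathcal F_n$ so that on each part, in $L_2$,

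- $f$ varies by at most $\delta^{-2}$;
- $(I-\Pi_u)f$ varies by at most $\delta$;
- $(\Pi_u-\Pi)f$ varies by at most $\delta^3$.

This needs $e^{C\delta^2n}$ parts, by Lemma 4, by (5) with Sudakov's inequality, and by the volume bound, respectively. Condition on the most likely part, and fix an element $f_0$ of it. Round $\Pi(f-f_0)$ to a $\delta^3$-net, and subtract the center $h_*$ given by Lemma 9. Call the result $h$, and put $g=f_0+h_*$. Then $e=f-g-h$ is small, so $\mathcal L(g+h)\le C\delta n$.

By Lemma 10 and Proposition 11, we can condition on a further subevent of relative probability $e^{-o(n)}$ on which all possible values of $h$ satisfy

$$\int\big||\bar\Delta h|^2-s^2\big|=o(1),\qquad\int|\Delta h-\bar\Delta h|^2=o(1).$$

Here $s=|\bar\Delta h_0|$ for one such value $h_0$. Let $\pi$ be the conditional law of $h$. It is diffuse, so Proposition 11 gives (b).

*Step 2: comparison.* By Proposition 12, in the clipped model, with probability at least $1/2$ some $h\in\operatorname{supp}\pi$ has $r_i(h)\le\sqrt\delta$ outside a set $I$ of at most $C\sqrt\delta\,n$ indices.

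Put $\lambda=\min(1,M/s)^2$ and $\omega_i=(\sqrt\lambda\,\omega)(X_i)$. Let $\mathcal W_I$ consist of the vectors $w$ with the following properties. Each $w_i/\omega_i$ lies in $\delta\mathbb Z\cap[0,K^2]$, and $w_i=0$ if $i\in I$ or $Y_i=0$. Moreover,

$$\sum_i(w_i^2-\omega_i^2)\,|\bar\Delta h(X_i)-\bar\Delta h'(X_i)|^2\le nk^{-0.1}\qquad\text{for all }h,h'.\tag{17}$$

On the event just described, $\min_I\min_h\max_{w\in\mathcal W_I}\sum w_ir_i(h)\le C\sqrt\delta\,n$.

Condition on the sample. By the uniform convergence noted after Lemma 10, we may assume that $\sum(|\bar\Delta h(X_i)|-s(X_i))^2=o(n)$ on $\operatorname{supp}\pi$. Since $\omega_is(X_i)\le C$, the value for a fixed $I$ is $C\sqrt n$-Lipschitz in the $Z_i$, with $C$ independent of $\delta$. There are $e^{o_\delta(1)n}$ sets $I$. So, on a set of samples of probability bounded away from zero, some $I$ has expected value at most $o_\delta(1)n$.

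By (17), the quantity (7) is at least $-o(n)$. It is $o(n)$ when $h=h'$. Lemma 6 therefore gives

$$\mathbf E\max_{w\in\mathcal W_I}\sum_iw_i\big(1-Y_i(g(X_i)+s(X_i)z_i)\big)\le\mathbf E\max_h\sum_i\omega_i\langle Z_i,\bar\Delta h(X_i)\rangle+o_\delta(1)n.\tag{18}$$

Let $W_i$ be $W$ evaluated at $(Y_i,g(X_i),s(X_i),z_i)$, and let $\sigma(x)^2=\mathbf E[(W_i\wedge K)^2|X_i=x]$. Outside $I$, take $w_i/\omega_i$ to be $(W_i\wedge K)/\max(\sigma(X_i),1/K)$, rounded down. Then $\mathbf E[w_i^2|X_i]\le\omega_i^2$. By Lemma 10 and Hoeffding's inequality, (17) holds with probability tending to one, for all $I$ at once. Otherwise take $w=0$. By the law of large numbers, the left side of (18) is at least

$$n\int\omega\,(\sigma-1/K)-o_\delta(1)n.\tag{19}$$

*Step 3: the right side of* (18). For a weight $a(x)$, define $\Gamma_a$ on $E$ by $\langle h,\Gamma_ah\rangle=\int a|\Delta h|^2$. Clipping is a contraction. So, by Lemmas 10 and 6, the expectation on the right of (18) is at most $\sqrt n\,\mathbf E\max_h\langle\zeta,h\rangle+o(n)$, where $\zeta\sim N(0,\Gamma_{\lambda\omega^2})$.

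Let $\mathcal C$ be the set of all $\Pi f$, where $f$ is a grid function with $\|f\|_{\mathcal H}\le VN$ and $f-\Pi f$ small. Let $h_\pm$ be the maximizers for $\pm\zeta$. Then $(h_+-h_-)/2$ lies within $C\delta^3$ of $\mathcal C$. Its quadratic form for $\Gamma_{\lambda\omega^2/\bar s}$ is at most $\int\omega^2\bar s+o(1)$, because $\lambda s^2\le\bar s^2$. Hence

$$\frac2{\sqrt n}\,\mathbf E\max_h\langle\zeta,h\rangle\le\mathcal Z(\Gamma_{\lambda\omega^2},\Gamma_{\lambda\omega^2/\bar s})+\frac12\int\omega^2\bar s+o_\delta(1).$$

Since $\bar s=M$ wherever $\lambda<1$, Lemma 16 allows us to replace $\lambda$ by $1$. The noise is then $\xi(\omega\Pi f)$, which by Lemma 5 may be replaced by $\xi(\omega f)$ at a cost of $C\delta$.

Let $\hat f$ be the maximizer of Section 4 for $\kappa=\omega^2$ and $\tau=0$. Its optimality condition gives, for the functions $f$ that define $\mathcal C$,

$$\frac{2\xi(\omega f)}{\sqrt n}\le V+\langle\omega^2\hat f,f\rangle\le V+\frac12\int\frac{\omega^2}{\bar s}|\Delta f|^2+\frac12\int\omega^2\bar s\,|\Delta\hat f|^2+C\delta\|\hat f\|.$$

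By Proposition 7, $\int(\mathbf E|\Delta\hat f|^2-1)_+\to0$. Thus $\mathcal Z\le V+\frac12\int\omega^2\bar s+o_\delta(1)$. Twice the right side of (18) is therefore at most $n\big(V+\int\omega^2\bar s+o_\delta(1)\big)$. Together with (19), this is (c). □

PROOF OF THEOREM 1. Scale a vote of positive margin so that $\min Y_if(X_i)=1$ on the original sample. With probability tending to one, no two sample points share a grid interval in any coordinate. Every threshold can then be moved to an adjacent grid point without changing the values on the sample. If $\sum|\alpha_j|=O(N)$, this changes the vote by $o(1)$ in $L_2$. So Proposition 17 applies to the rounded votes.

By (16) and Proposition 17(c), if such votes exist with $\sum|\alpha_j|\le VN$ with nonvanishing probability, then $V\ge\Lambda-\varepsilon_1$. Since $\varepsilon_1$ is arbitrary, this and (15) give $\gamma_{n_0}\Lambda N\to1$ in probability. Part (i) follows from (4).

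For (ii), choose $\varepsilon_1$ so small that $\int_Ac(x)\,dx\le3\varepsilon_1$ implies $P(X\in A)\le\varepsilon$, and let $V=\Lambda+\varepsilon_1$. By (15), for small $\varepsilon'$ and with probability tending to one, all votes with margin at least $(1-\varepsilon')\gamma_{n_0}$ have $\sum|\alpha_j|\le VN$ after scaling.

Suppose that, with nonvanishing probability, one of them has error above $L_\infty+4\varepsilon$. Let $\mathcal F_n$ consist of the roundings of all votes with such an error and with $\sum|\alpha_j|\le VN$. Apply Proposition 17 with a small $\delta$. By (c) and (16), the pair $(g,s)$ is close at $X$ with probability at least $1-\varepsilon$. By (a) and (b), the corresponding unrounded votes then have mean error within $2\varepsilon+o_\delta(1)$ of $L_\infty$. This contradicts the definition of $\mathcal F_n$. Errors below $L_\infty-4\varepsilon$ are excluded in the same way. □

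**9. Final remarks.** The argument gives no rate of convergence. The averaging behind the normal limit is over a power of $\log n$ aspect ratios, so the limit may be approached slowly.

Two natural cases remain open. The first is AdaBoost without shrinkage, which is guaranteed only about half of the maximal margin and is not covered by Corollary 2. The second is trees with more than $d+1$ leaves. Such a tree can have several corners in distant places, so the norm no longer splits over boxes as in Proposition 7. We expect the limit $\mathbf E\psi(\eta(X))$ to hold for every fixed number of leaves above $d$, but we have not proved this.
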